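# Poisson Approximation for the Null-Space Property: Exact Union Bounds and a Gumbel Law for Uniform Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Stojanovic proposed Poisson approximation as a way to certify that the union bounds of compressed sensing are tight. They left open the null-space property, which decides whether $\ell_1$-minimization recovers every $k$-sparse signal. We treat this case for $m\times n$ Gaussian matrices.

Let $\lambda$ be the Donoho–Tanner union bound on the probability of failure. There is an explicit exponent $\beta_*\approx0.132$ such that, for $k\le n^\beta$ with $\beta<\beta_*$, all $k$-sparse signals are recovered with probability $e^{-\lambda}+o(1)$, uniformly in $m$. In this range the strong phase transition has bounded width and the Gumbel profile $\exp(-e^{-(m-m_*)/2})$. The formula $e^{-\lambda}$ is false beyond $\beta_*$. For exponentially small failure probabilities we find a whole critical curve. Below it the union bound is correct to a factor $1+o(1)$, and above it the bound is too large by a diverging factor.

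## I. Introduction

Uniform recovery guarantees in compressed sensing (CS) usually come from a union bound over supports. How much this loses was asked in [2] and studied in [3]. Lim and Stojanovic [1] observed that a Poisson approximation for the number of bad supports would answer the question. They examined restricted isometries and mutual coherence, and proposed the null-space property for future work. This last case matters most, since it is necessary as well as sufficient for recovery.

Here the union bound is the expected number of faces that a cross-polytope loses under random projection. Building on [6], [7], Donoho [4] and Donoho and Tanner [5] determined when this expectation vanishes. This gives their *strong threshold*, roughly $m=2ek\log(n/m)$ for $m\ll n$. Other sufficient conditions appear in [8]. These results give neither the distribution of the number of lost faces nor the shape of the transition.

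The *weak* transition, for one fixed signal, is better understood: it has a Gaussian profile of diverging width [9], [10]. For restricted eigenvalues there are laws of large numbers [11], [12], and a Gumbel law for Gaussian Wigner minors of fixed size [13]. We know of no earlier limit law for the null-space property.

The approximation theorem used in [1] does not apply directly. It requires events that depend on $k$ columns each, whereas recovery on one support depends on all $n$ columns through a linear program.

**Contributions**: We find the curve that separates exactness from inexactness of the union bound, and prove Poisson approximation below it (Theorem 1). We deduce the limit law of the number of measurements needed for uniform recovery (Theorem 2). The largest recoverable sparsity is then concentrated on two values (Corollary 1). All results are asymptotic and concern Gaussian matrices.

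The proofs start from an exact description of the matrix conditioned on one failure. Size-biasing and declumping are standard in Poisson approximation [14], [15]. The projection in Lemma 1 is familiar from Gaussian polytopes [16], [17]. Isolation of solutions has been proved by a similar conditioning for the symmetric perceptron [18], [19].

**Organization**: Section II gives background and Section III states the theorems. Section IV proves them, and Section V concludes. Two computations are deferred to the Appendix.

**Notation**: The matrix $A$ is $m\times n$ with IID standard normal entries, columns $A_j$ and column submatrices $A_T$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\varphi$, $Q$ for the standard normal density and upper tail. "Whp" means with probability tending to one. We freely use the Chernoff, Bernstein and Gaussian concentration inequalities [20]. We also use the cap bound $\Pr\{u_1\ge\epsilon\}\le e^{-m\epsilon^2/2}$ for $u$ uniform on the unit sphere of $\mathbb R^m$.

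## II. Preliminaries

### A. Recovery and the union bound

A *pattern* is a vector $\sigma\in\{-1,0,1\}^n$ whose support $S$ has size $k$. It *fails* if some nonzero $w\in\ker A$ satisfies $\langle\sigma,w\rangle\ge\|w_{S^c}\|_1$.

**Theorem A, cf. [21, ch. 4].** *A signal with sign pattern $\sigma$ is the unique $\ell_1$-minimizer given its measurements if and only if $\sigma$ does not fail. In that case some $w\in\mathbb R^m$ satisfies $A_S^Tw=\sigma_S$ and $\|A_{S^c}^Tw\|_\infty<1$.*

Patterns fail in pairs $\pm\sigma$. Let $W$ be the number of failing pairs, and put
$$p=\Pr\{\sigma\text{ fails}\},\qquad \lambda=\mathbb EW=2^{k-1}\binom nk p .$$
The null-space property of order $k$ is the event $W=0$. The union bound is $\Pr\{W>0\}\le\lambda$. The quantity $2\lambda$ is the expected number of lost $(k-1)$-faces in [4], [5].

### B. A kernel of order $m+1$

Let $k<m<n$, and put $d=m+1-k$ and $N=n-k$. Fix $\sigma$ and a set $T\supset S$ of size $m+1$. Let $v$ be the unit null vector of $A$ supported on $T$ with $\langle\sigma,v\rangle>0$. Define
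$$t=\frac{\|v_{S^c}\|_1}{\langle\sigma,v\rangle},\qquad z=t\sigma-\operatorname{sign}(v_{S^c}).$$
Then $z\perp v$ and $\|z\|^2=d+kt^2$. Hence there is a unique unit vector $u$ and a unique $h>0$ with $A_T^Tu=hz_T$. Put $y=A^Tu$. We call $T$ *active* for $\sigma$ if $|y_j|<h$ for all $j\notin T$.

**Lemma 1.** *Almost surely each pattern has exactly one active set, and it fails if and only if the corresponding $t$ is at most $1$.*

*Proof.* If $T$ is active and $w\in\ker A$, then
$$0=\langle y,w\rangle/h\ge t\langle\sigma,w\rangle-\|w_{S^c}\|_1 ,$$
with equality only if $w$ is supported on $T$. Thus $v$ is, up to scale, the unique minimizer of $\|w_{S^c}\|_1/\langle\sigma,w\rangle$ among null vectors with $\langle\sigma,w\rangle>0$. This gives uniqueness and the criterion.

For existence, project onto the $d$-dimensional orthogonal complement of $\{Aw:\operatorname{supp}w\subset S,\ w\perp\sigma\}$. Given this subspace, the images of $A\sigma$ and of the $A_j$, $j\notin S$, are independent Gaussian vectors. The ray through the first almost surely leaves the symmetric convex hull of the others through the interior of a simplicial facet. The $d$ vertices of that facet give $T\setminus S$, and its normal gives $u$. ∎

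Let $E_{\sigma,T}$ be the event that $T$ is active and $t\le1$. Then
$$\Pr\{E_{\sigma,T}\mid A_T\}=\mathbb 1\{t\le1\}\,(1-2Q(h))^{n-m-1}.\tag{1}$$
This function of $m+1$ columns takes the place of the indicator kernels of [1].

## III. Poisson approximation theorems: worst-case recovery

Put $L=\log(n/k)$. We let $n\to\infty$ with
$$\frac{\log k}{L}\to r\in[0,\infty),\qquad \frac{m}{2kL}\to a\in(1,\infty).\tag{2}$$
Thus $k=n^{r/(1+r)+o(1)}$ and $\log n=O(L)$. Fixed $k$ is allowed. The strong threshold corresponds to $a=e$, and $\lambda$ is exponentially small in $m$ when $a>e$. Define
$$r_*(a)=\frac{(a-2)^2(3a-2)^2}{16a(a-1)^2},\qquad \beta_*=\frac{r_*(e)}{1+r_*(e)}=0.13209\ldots$$

**Theorem 1.** *Assume (2) with $a\ge e$.*

*i) If $r<r_*(a)$ and $\lambda$ is bounded, then the total variation distance between $W$ and a Poisson variable of mean $\lambda$ is $o(\lambda)$. In particular*
$$\Pr\{W>0\}=(1+o(1))(1-e^{-\lambda}).$$

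*ii) If $r>r_*(a)$, then $\Pr\{W>0\}=o(\lambda)$.*

Now fix $n,k$ and regard $\lambda=\lambda(m)$ as a nonincreasing function of $m$. Let $m_0$ be the least $m$ with $\lambda(m)\le1$, and set $m_*=m_0+2\log\lambda(m_0)$. This number can be computed from the angle sums of [5], or from the integral (6) below.

**Theorem 2.** *Fix $\beta<\beta_*$. Uniformly over $1\le k\le n^\beta$ and $m\ge1$, we have $m_*\sim2ek\log(n/k)$ and*
$$\Pr\{\text{every $k$-sparse signal is recovered}\}=e^{-\lambda(m)}+o(1)=\exp\big(-e^{-(m-m_*)/2}\big)+o(1).$$
*If instead $k=n^{\beta+o(1)}$ with $\beta_*<\beta<1$, then for each fixed $j$ this probability tends to one at $m=m_0-j$.*

For example, let $k\le n^\beta$ with $\beta<\beta_*$ and $n$ large. Once uniform recovery has probability 1%, thirteen more measurements raise it above 99%, however large $k$ is.

**Corollary 1.** *Fix $\beta<\beta_*$ and let $m\le n^\beta$. Whp the largest order for which $A$ has the null-space property takes one of two consecutive deterministic values.*

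The critical curve arises as follows. Given that $\sigma$ fails, each column receives a score. The failure is isolated when every score inside $S$ exceeds every score outside $S$. Otherwise one can exchange a column and obtain another failure. The two extreme scores meet at $r=r_*(a)$.

## IV. Poisson approximation error and probability estimates

We assume (2) throughout Subsections A–C.

### A. The matrix conditioned on a failure

Write $\Pr_\sigma=\Pr\{\cdot\mid E_{\sigma,T}\}$. On events invariant under permutations of $S^c$, this is the same as conditioning on the failure of $\sigma$. In particular, for any function $\psi$,
$$\mathbb E[W\psi(W)]=\lambda\,\mathbb E_\sigma\psi(W).\tag{3}$$

We compare $\Pr_\sigma$ with a simpler law $\Pr_0$. Draw $(v,h)$ from its law under $\Pr_\sigma$, and draw $u$ uniformly and independently. Set $y_T=hz_T$, and let the other $y_j$ be independent standard normals conditioned on $|y_j|<h$. Finally set
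$$A=uy^T+G\Pi,\qquad \Pi=I-vv^T,\tag{4}$$
where $G$ has independent standard Gaussian columns in $u^\perp$.

**Proposition 1.** *Without conditioning, $v$ is uniform on a hemisphere and $h^2(d+kt^2)$ is an independent $\chi^2_2$ variable. Moreover $d\Pr_\sigma=D\,d\Pr_0$ for a function $D$ of $A_T$. Under $\Pr_0$, given $(v,h,u,y)$, it has mean $1$ and second moment $m(m+1)/2$.*

The proof is in Appendix A. By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$\Pr\nolimits_\sigma\{\mathcal E\mid v,h,u,y\}\le m\Pr\nolimits_0\{\mathcal E\mid v,h,u,y\}^{1/2}.\tag{5}$$

Represent $v$ as $x/\|x\|$, where $x$ is standard Gaussian on $\mathbb R^T$ conditioned on $\langle\sigma,x\rangle>0$. Put $\xi=\langle\sigma,x\rangle/\sqrt k$ and $s=\|x_{T\setminus S}\|_1$, so that $t=s/(\sqrt k\,\xi)$. Let $\kappa_d$ be the density of a sum of $d$ independent half-normal variables. Summing the expectation of (1) over $T$ gives
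$$p=\binom Nd\iiint_{t\le1}2\varphi(\xi)\,\kappa_d(s)\,(d+kt^2)\,h\,e^{-h^2(d+kt^2)/2}(1-2Q(h))^{N-d}\,d\xi\,ds\,dh,\tag{6}$$
with all variables positive. Appendix B derives the following from (6).

**Proposition 2.** *Let $\Lambda=\frac12(\log a-1+1/a)$. Then*
$$p=e^{-m\Lambda+o(m)},\qquad \lambda(m+1)/\lambda(m)\to a^{-1/2}.$$
*In $\Pr_\sigma$-probability,*
$$2NQ(h)/d\to1,\qquad h^2/(2L)\to1,\qquad t\to1,\qquad \|v-\sigma/\sqrt k\|\to0,$$
$$\min_{i\in S}\sqrt k\,\sigma_iv_i\to1-\sqrt{r/a},\qquad \max_{i\in S}\sqrt k\,\sigma_iv_i\to1+\sqrt{r/a},\qquad \max_{j\notin S}\sqrt k\,|v_j|\to\sqrt{1+r/a}-1.$$
*If $r>0$, the minimum may be replaced by the $\ell$-th smallest value, for any fixed $\ell$. Whp at least $m/2$ entries of $v$ exceed $1/(L\sqrt m)$ in modulus.*

Put $f=a(A^TA\sigma/m-\sigma)$. The *scores* are $F_i=-\sigma_if_i$ for $i\in S$ and $F_j=|f_j|$ for $j\notin S$.

**Lemma 2.** *In $\Pr_\sigma$-probability,*
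$$\min_{i\in S}F_i\to F_{\rm in}=a-1-\sqrt{ar},\qquad \max_{j\notin S}F_j\to F_{\rm out}=1-a+\sqrt{a^2+ar}.$$
*Whp $\|(I-uu^T)A_T\|\le3\sqrt m$, and*
$$\|A\sigma-\sqrt{km/a}\;u\|=o(\sqrt{km}).\tag{7}$$
*If $r>0$, the $\ell$-th smallest score in $S$ also tends to $F_{\rm in}$ for fixed $\ell$, and the entries of $A^TA/m-I$ tend to zero uniformly.*

*Proof.* Condition on values of $(v,h,u,y)$ as in Proposition 2, and work under $\Pr_0$. All exceptional probabilities below are small enough to be transferred by (5).

Let $\eta=\Pi\sigma$, so that $\|\eta\|^2=o(k)$. By (4),
$$A\sigma=kth\,u+G\eta,\qquad A^TA\sigma=kth\,y+\Pi G^TG\eta .$$
We have $\|G_T\|\le3\sqrt m$ except with exponentially small probability. Since $\eta$ is supported on $T$ and $kh^2/m\to1/a$, the operator norm bound and (7) follow.

Coordinate $j$ of $\Pi G^TG\eta$ is a sum of $m-1$ IID terms with mean $\eta_j$ and subexponential norm $O(\|\eta\|)$. By Bernstein's inequality, it deviates from its mean by $\epsilon m$ with probability at most
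$$2\exp\big(-cm\min(\epsilon^2/\|\eta\|^2,\ \epsilon/\|\eta\|)\big).$$
This decays faster than any power of $n$. Hence, uniformly over coordinates,
$$f=y/h-a\sqrt k\,v+o(1).$$
Now $y_i/h=t\sigma_i$ on $S$ and $y_j/h=-\operatorname{sign}v_j$ on $T\setminus S$, while $|y_j|<h$ elsewhere. The limits of the scores follow from Proposition 2.

Finally, $\langle A_i,A_j\rangle=y_iy_j+(\Pi G^TG\Pi)_{ij}$. If $r>0$, then $h^2=o(m)$, $\|v\|_\infty\to0$ and $\log n=o(m)$. Bernstein's inequality and a union bound give the last claim. ∎

The inequality $F_{\rm in}>F_{\rm out}$ reads $\sqrt{ar}+\sqrt{a^2+ar}<2(a-1)$. For $a\ge e$, squaring shows that $F_{\rm in}-F_{\rm out}$ has the sign of $r_*(a)-r$.

### B. Below the critical curve

Here $a\ge e$, $r<r_*(a)$ and $\lambda=O(1)$. Counting common indices, new indices and signs gives
$$\#\{\sigma':\langle\sigma,\sigma'\rangle\ge qk\}\le e^{(1-q)kL+O(k)},\qquad 0\le q\le1.\tag{8}$$

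**Lemma 3.** *There is $\epsilon_0>0$ such that, whp under $\Pr_\sigma$, every pattern $\sigma'\ne\sigma$ with $\langle\sigma,\sigma'\rangle\ge(1-\epsilon_0)k$ satisfies $\|A\sigma'\|>\|A\sigma\|$.*

*Proof.* Let $\delta=\sigma'-\sigma$. Then $\|\delta\|^2=-2\langle\sigma,\delta\rangle\le2\epsilon_0k$, and
$$\frac{\|A\sigma'\|^2-\|A\sigma\|^2}{m}=\frac2a\langle f,\delta\rangle+\frac{\|A\delta\|^2}{m}-\|\delta\|^2.\tag{9}$$
Put $\Delta=(F_{\rm in}-F_{\rm out})/(2a)$. Suppose $\sigma'$ arises from $\ell$ exchanges and $\ell'$ sign changes, so that $\|\delta\|^2=2\ell+4\ell'$. Lemma 2 gives $\langle f,\delta\rangle\ge(\ell+2\ell')a\Delta$. The first term on the right of (9) is therefore at least $\Delta\|\delta\|^2$.

Next, $|\langle v,\delta\rangle|\le(\sqrt{\epsilon_0/2}+o(1))\|\delta\|$, so $\|\Pi\delta\|^2\ge(1-\epsilon_0)\|\delta\|^2$. Under $\Pr_0$, for each $\delta$,
$$\|A\delta\|^2\ge\|G\Pi\delta\|^2\ge(1-\Delta/2)\,m\|\Pi\delta\|^2$$
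except with probability $e^{-cm}$, where $c$ depends only on $\Delta$. For sufficiently small $\epsilon_0<\Delta/2$, (8) and (5) make this hold for all $\delta$ whp. Then (9) is positive. ∎

Fix a sequence $\epsilon_n\to0$ that decreases slowly enough. Call a failing pattern *regular* if its active set satisfies the following conditions.

- **(R1)** The numbers $|h^2/(2L)-1|$, $1-t$ and $\|v-\sigma/\sqrt k\|$ are at most $\epsilon_n$. Also $\|v\|_\infty\le2/\sqrt k$, and at least $m/2$ entries of $v$ exceed $1/(L\sqrt m)$ in modulus.
- **(R2)** $\|(I-uu^T)A_T\|\le3\sqrt m$ and $D\le m^{5/2}$.
- **(R3)** The conclusion of Lemma 3 holds.

These hold whp under $\Pr_\sigma$. Here we use $r_*(a)<a$ and $\mathbb E_\sigma D\le m^2$. So the number $\widetilde W$ of regular pairs satisfies
$$\mathbb E(W-\widetilde W)=o(\lambda).\tag{10}$$
Conditions (R1) and (R2) imply (7) with a deterministic error. We next estimate the joint probabilities. Primes refer to a second pattern $\sigma'$ and its active set.

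**Proposition 3.** *For fixed $\sigma$,*
$$\sum_{\sigma'\ne\pm\sigma}\Pr\{\sigma,\sigma'\text{ are regular and }T\cap T'\ne\emptyset\}=o(p).$$
*If $a>e$, the condition $T\cap T'\neq\emptyset$ may be omitted.*

*Proof.* We may assume $q=\langle\sigma,\sigma'\rangle/k\ge0$. Put $\rho=1/100$.

*Step 1: $q\ge1-\epsilon_0$.* By (R3), each of $\|A\sigma\|$ and $\|A\sigma'\|$ would exceed the other. These terms vanish.

*Step 2: intermediate overlaps.* The standard Gaussian vectors $X=A\sigma/\sqrt k$ and $X'=A\sigma'/\sqrt k$ have correlation $q$. On our event both have squared norm $m/a+o(m)$. For $\theta>0$,
$$\mathbb E\,e^{-\theta(\|X\|^2+\|X'\|^2)/2}=\big[(1+\theta(1+q))(1+\theta(1-q))\big]^{-m/2}.$$
Take $\theta=(a-1)/(1+q)$, and write $\tau=(1-q)/(1+q)$. By Markov's inequality and (8), the terms with overlap $q$ sum to at most $p\exp(-m\Psi_a(\tau)/(2a)+o(m))$, where
$$\Psi_a(\tau)=a\log(1+(a-1)\tau)-(a-1)\tau-\frac{2\tau}{1+\tau}.$$
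We have $\Psi_e(0)=\Psi_e(1)=0$. Since $\tau+1/(e-1)\le0.8(1+\tau)$ on $[0,1]$,
$$\Psi_e''(\tau)=\frac4{(1+\tau)^3}-\frac{e}{(\tau+1/(e-1))^2}<0 .$$
Thus $\Psi_e>0$ on $(0,1)$. Also $\Psi_a(\tau)$ is strictly increasing in $a$ for $0<\tau\le1$. There are at most $k+1$ values of $q$, so the case $a>e$ is proved.

It remains to treat $a=e$ and $q<\rho^2/4$. From now on $m=n^{\beta+o(1)}$, where $\beta=r/(1+r)<\beta_*$.

*Step 3: $|\langle u,u'\rangle|\ge\rho$.* For a standard normal pair $(\alpha,\alpha')$ with correlation $q$, the density relative to an independent pair is at most
$$(1-q^2)^{-1/2}\exp\big(|q|(\alpha^2+\alpha'^2)/2\big).\tag{11}$$
On our event, replacing $X,X'$ by independent vectors therefore costs at most a factor $e^{m\rho^2/4}$. For independent vectors, the two norms and the angle are independent. By (7) and the cap bound, the event then has probability at most $e^{-2m\Lambda-m\rho^2/2+o(m)}$. Since $a=e$, there are $e^{m\Lambda+o(m)}$ patterns. These terms sum to at most $p\,e^{-m\rho^2/4+o(m)}$.

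*Step 4: $|\langle u,u'\rangle|<\rho$.* Fix the two active sets, and put $J=T\cap T'$ and $j=|J|\ge1$. The vector $A_T^T(I-uu^T)u'$ has entries of modulus at least $\sqrt L$ on $J$. By (R2), only $j\le9m/L=o(m)$ can occur. By (R1),
$$1-\|v_J\|^2\ge\frac1{3L^2},\qquad 1-\|v'_J\|^2\ge\frac1{3L^2},\qquad |\langle v_J,v'_J\rangle|\le\min(\rho^2,4j/k).\tag{12}$$

A column outside $T\cup T'$ violates both activity constraints with probability at most $4\exp(-\min(h,h')^2/(1+\rho))=o(1/n)$. Also $mQ(h)$ and $mQ(h')$ tend to zero. So the probability for these active sets is at most
$$(1+o(1))\,\mathbb E\big[g(A_T)\,g'(A_{T'})\,\mathbb 1\{|\langle u,u'\rangle|<\rho\}\big],\tag{13}$$
where $g$ is the kernel (1) restricted to (R1) and (R2).

Let $p_T=p/\binom Nd$. As a measure on $A_T$, the product $g\,d\Pr$ is at most $p_Tm^{5/2}\,d\Pr_0$ restricted to (R1). By (4), the $\Pr_0$-law of $(A_J,u)$ given $(v,h)$ is the standard Gaussian law of $A_J$ times
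$$K(A_J,du)=\frac{\delta_0(A_J^Tu-y_J)}{\prod_{i\in J}\varphi(y_i)}\ \prod_{l=1}^{m-1}\ell_v(A_J^Tu_l)\;du .$$
Here $du$ is the uniform law, $(u_l)$ is an orthonormal basis of $u^\perp$, and
$$\ell_v(w)=(1-\|v_J\|^2)^{-1/2}\exp\Big(-\frac{\langle v_J,w\rangle^2}{2(1-\|v_J\|^2)}\Big)$$
is the density of $N(0,I-v_Jv_J^T)$ relative to $N(0,I)$. The Dirac factor is understood through the coarea formula. One may instead replace it by a narrow Gaussian density and pass to the limit below by Fatou's lemma.

Given $A_J$, the two factors $g,g'$ in (13) depend on independent columns. It therefore suffices to bound $\mathbb E\iint K(A_J,du)K'(A_J,du')$ over $|\langle u,u'\rangle|<\rho$. Fix $u,u'$, and let the two bases share $m-2$ vectors orthogonal to both. There are three contributions.

- The Dirac factors with their denominators give at most $e^{3\rho jL}$, by (11).
- The two unshared basis vectors give at most $3L^2$, by (12).
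- Each shared vector gives the Gaussian integral $\mathbb E\,\ell_v\ell_{v'}=(1-\langle v_J,v_J'\rangle^2)^{-1/2}$. By (12) and $m\le6kL$, their product is at most $e^{24\rho^2jL}\le e^{\rho jL}$.

Thus (13) is $O(p_T^2m^5L^2n^{4\rho j})$. The sum of $p_T$ over $T$ is $p$, and its sum over $(\sigma',T')$ is $2\lambda$. The fraction of sets $T'$ meeting $T$ in $j$ indices is at most $((m+1)^2/n)^j$. The remaining terms therefore total at most
$$O(p\lambda m^5L^2)\sum_{j\ge1}\big((m+1)^2n^{4\rho-1}\big)^j\le p\,n^{7\beta+4\rho-1+o(1)}=o(p).\qquad∎$$

Let $W'$ be the number of failing pairs of the submatrix $A_{T^c}$.

**Lemma 4.** *If $a=e$, the law of $W'$ under $\Pr_\sigma$ is within $o(1)$ in total variation of the unconditioned law of $W$.*

*Proof.* Take an IID sequence of Gaussian columns, and independently draw $(u,h)$ from $\Pr_\sigma$. The first $n$ columns realize $A$. The first $n-m-1$ columns lying in the slab $|\langle\cdot,u\rangle|<h$ realize the conditioned $A_{T^c}$. Since $nQ(h)=O(m)$, both matrices lie whp within the first $n+\lceil\sqrt n\rceil$ columns. Call this larger matrix $A^+$.

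Let $Y$ be the set of indices at most $n-m-1$ whose columns lie in the slab. Both matrices contain $A_Y$, and adding columns preserves failures. It suffices to show that whp every failure of $A^+$ has its active set in $Y$.

By symmetry, a fraction $1-O(m/\sqrt n)$ of the expected failures of $A^+$ have active set in $\{1,\dots,n-m-1\}$. These are failures of $A$. So $A^+$ has $O(1)$ failures in expectation, and whp all are of this kind.

Whp every column of $A^+$ has squared norm at most $4m$, since $ne^{-0.8m}\to0$. Given $A^+$ and $h$, each such column leaves the slab with probability at most $2e^{-h^2/8}$. A given active set is therefore affected with probability at most $n^{\beta-(1-\beta)/4+o(1)}=o(1)$. ∎

*Proof of Theorem 1 i).* If $a>e$, then $\lambda\to0$. Proposition 3 and (10) give $\Pr\{W>0\}\ge\Pr\{\widetilde W=1\}=\lambda-o(\lambda)$. As $\mathbb EW=\lambda$, we also get $\Pr\{W\ge2\}=o(\lambda)$, which proves the claim.

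Let $a=e$. Under $\Pr_\sigma$ we always have $W\ge1+W'$. By Proposition 3, whp $\widetilde W\le1+W'$. Hence for fixed $j\ge0$,
$$\mathbb E[W;W>j]\ge\lambda\Pr\nolimits_\sigma\{W'\ge j\}\ge\mathbb E[\widetilde W;\widetilde W>j]-o(\lambda).$$
The two expectations differ by at most $(j+1)\mathbb E(W-\widetilde W)=o(\lambda)$. Applying Lemma 4 and taking differences in $j$ gives
$$(j+1)\Pr\{W=j+1\}=\lambda\big(\Pr\{W=j\}+o(1)\big).$$
The variables $W$ are tight. Along a subsequence where $\lambda$ has a positive limit, this recursion forces the Poisson law. Where $\lambda\to0$, it gives $\Pr\{W=1\}\sim\lambda$ and hence $\Pr\{W\ge2\}=o(\lambda)$. ∎

### C. Above the critical curve

*Proof of Theorem 1 ii).* By (3), $\Pr\{W>0\}=\lambda\,\mathbb E_\sigma[1/W]$. We show that $W\to\infty$ in $\Pr_\sigma$-probability. Here $k\to\infty$ and $F_{\rm out}>\max(F_{\rm in},1)$.

For $i\in S$ and $j\notin S$, define
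$$\mathcal P=\{w\in\mathbb R^m:\ \langle A_l,w\rangle=\sigma_l\text{ for }l\in S\setminus\{i\},\ \ |\langle A_l,w\rangle|\le1\text{ for }l\notin S\cup\{j\}\}.$$
Let $Z\subset\mathbb R^2$ be its image under $w\mapsto(\sigma_i\langle A_i,w\rangle,\langle A_j,w\rangle)$.

If $Z$ misses the segment $\Sigma_0=\{1\}\times[-1,1]$, then $\sigma$ fails by Theorem A. The converse holds almost surely: a point $w$ mapped into $\Sigma_0$ gives $0=\langle w,Av\rangle\ge\langle\sigma,v\rangle-\|v_{S^c}\|_1$, so $t\ge1$. Likewise, if $Z$ misses $\Sigma_\pm=[-1,1]\times\{\pm1\}$, then the pattern obtained by removing $i$ and inserting $j$ with sign $\pm$ fails. This covers $\mathcal P=\emptyset$, so we consider only nonempty $\mathcal P$.

*Step 1: $\mathcal P$ is small.* Fix a small $\epsilon>0$. For a fixed unit vector $w$, the probability that $|\langle A_l,w\rangle|\le(1-\epsilon)\sqrt{2L}$ for all $l\notin S\cup\{j\}$ is at most $\exp(-me^{\epsilon L})$. Take a union bound over $j$ and over a $1/m$-net of size $(3m)^m$. All columns have norm at most $m$, except with probability $ne^{-m^2/4}$. Both exceptional probabilities are $o(p)$. So whp under $\Pr_\sigma$, for all $i,j$,
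$$\max_{w\in\mathcal P}\|w\|\le(1+o(1))/\sqrt{2L}.$$

Put $b=A\sigma-\sigma_iA_i$ and $w_0=(k-1)b/\|b\|^2$. Every $w\in\mathcal P$ has $\langle b,w\rangle=k-1$, so $w-w_0\perp w_0$. Lemma 2 gives $\|b\|^2\sim km/a$ and $\|w_0\|\sim1/\sqrt{2L}$. Thus for some deterministic $\epsilon_n\to0$, whp for all $i,j$,
$$\max_{w\in\mathcal P}\|w-w_0\|\le\epsilon_n/\sqrt L,\qquad \|w_0\|\ge1/(2\sqrt L).\tag{14}$$
By Lemma 2 again, the image of $w_0$ is $\bar z=(-F_i,f_j)+o(1)$.

*Step 2: $Z$ is nearly a disc.* We use the concentration argument from Milman's proof of Dvoretzky's theorem [20]. Work under the unconditioned law, and fix the columns other than $i,j$ so that (14) holds. Let
$$\gamma=\mathbb E\max_{w\in\mathcal P}\langle A_j,w-w_0\rangle .$$
In each direction, the support function of $Z-\bar z$ has mean $\gamma$ and is an $(\epsilon_n/\sqrt L)$-Lipschitz function of a standard Gaussian vector.

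Call $Z$ *round* if this support function is everywhere within $\epsilon(1+\gamma)$ of $\gamma$. By Gaussian concentration on a finite net of directions, $Z$ is not round with probability at most
$$C_\epsilon\exp\big(-c_\epsilon(1+\gamma)^2L/\epsilon_n^2\big).$$

On the other hand, $\sigma$ fails if $\sigma_i\langle A_i,w_0\rangle<-\gamma$ and $\max_{\mathcal P}\sigma_i\langle A_i,w-w_0\rangle\le\gamma+1$. These events are independent. So the conditional probability of failure is at least
$$\tfrac12Q(2\gamma\sqrt L)\ge e^{-C(1+\gamma)^2L}.$$
For large $n$ the first bound is at most $n^{-3}$ times the second, whatever the value of $\gamma$. Integrating over the fixed columns gives $\Pr\{(14)\text{ holds},\ Z\text{ not round}\}\le n^{-3}p$. Hence whp under $\Pr_\sigma$, every nonempty $Z$ is round.

*Step 3: exchanging a column.* Fix $\ell$. Let $j$ have the largest score outside $S$, and let $i$ have one of the $\ell$ smallest scores in $S$. After a reflection if necessary, $\bar z\to(-F_{\rm in},-F_{\rm out})$. The distances from $\bar z$ to $\Sigma_0$ and $\Sigma_+$ tend to $\Delta_0$ and $\Delta_+$, where
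$$\Delta_0^2=(1+F_{\rm in})^2+(F_{\rm out}-1)^2,\qquad \Delta_+^2=\max(|F_{\rm in}|-1,0)^2+(1+F_{\rm out})^2 .$$
Therefore
$$\Delta_+^2-\Delta_0^2\ge4F_{\rm out}-4\max(F_{\rm in},1)>0.$$
Since $Z$ is convex, round and misses $\Sigma_0$, we have $\gamma-\epsilon(1+\gamma)\le\Delta_0+o(1)$. For small $\epsilon$ this keeps $\gamma+\epsilon(1+\gamma)$ below $\Delta_+$ by a fixed margin. So $Z$ misses $\Sigma_+$.

Each of the $\ell$ choices of $i$ thus gives a failing pattern, and their supports are distinct. As $\ell$ is arbitrary, the proof is complete. ∎

### D. The transition window

*Proof of Theorem 2.* Passing to subsequences, we may assume that $\log k/L$ converges. Proposition 2 gives
$$\log\lambda=\tfrac m2(1-\log a)+o(m).$$
By monotonicity, $m_0\sim2ekL$. The ratio limit in Proposition 2 then shows that $\lambda(m_0)\ge e^{-1/2}-o(1)$, and that for each fixed integer $j$,
$$\lambda(m_0+j)\sim e^{-(m_0+j-m_*)/2}.$$
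Theorem 1 i) gives both formulas for $m=m_0+j$. They extend to all $m$ because $\lambda(m)$ and the probability of recovery are monotone in $m$. The last assertion is Theorem 1 ii) with $a=e$. ∎

*Proof of Corollary 1.* Write $\lambda_k$ for the mean at order $k$, with $\lambda_0=0$. A failing pattern extends to a failing pattern at any further index, using the same null vector. Hence $\lambda_{k+1}\ge\lambda_k(n-k)/(k+1)$. All patterns fail when $k>m$.

Let $k_0\le m$ be the largest $k$ with $\lambda_k\le n^{-1/4}$. Then $\lambda_{k_0+2}\to\infty$. By Theorem 2, whp the property holds at order $k_0$ and fails at order $k_0+2$. ∎

## V. Conclusion

For Gaussian matrices in the regime (2), we have determined when the union bound for the null-space property is asymptotically exact, except on the curve $r=r_*(a)$ itself. Below the curve, failures are isolated and their number is Poisson. Above it, they occur in large clusters. At the strong threshold, this yields a Gumbel transition of bounded width for sparsities up to $n^{\beta_*-\epsilon}$.

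Three questions remain open. First, we have not shown that the Gumbel profile survives above $\beta_*$ with a different center. Second, the proof uses rotation invariance and does not cover Bernoulli matrices. Third, explicit error bounds, as sought in [1], would be needed to apply the theorems at moderate sizes.

## Appendix

### A. Proof of Proposition 1

Right rotation invariance shows that $v$ is uniform and independent of the singular values of $A_T$. Given $v$, let $M$ be the restriction of $A_T^TA_T$ to $v^\perp\subset\mathbb R^T$. It has uniformly distributed eigenvectors and the eigenvalues of $A_TA_T^T$. So $M$ is a standard Wishart matrix of dimension $m$ with $m+1$ degrees of freedom.

Split $v^\perp=\mathbb Rz\oplus V$ orthogonally. The partition theorem for Wishart matrices [22, Thm. 3.2.10] gives three facts.

- The block $M_{VV}$ is Wishart with $m+1$ degrees of freedom.
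- Given $M_{VV}$, the vector $M_{Vz}$ is $N(0,M_{VV})$.
- The Schur complement $M_{zz}-M_{zV}M_{VV}^{-1}M_{Vz}$ is $\chi^2_2$, independent of both.

Put $R=(I-uu^T)A_T$. Then $M=h^2zz^T+R^TR$, and $R$ has rank $m-1$. The Schur complement of $R^TR$ therefore vanishes, and that of $M$ equals $h^2\|z\|^2$. This proves the first claim. It also shows that $R^TR$ is determined by $(M_{VV},M_{Vz})$.

The Gram matrix of $(G\Pi)_T$ has the same description as $R^TR$, with $m-1$ degrees of freedom in place of $m+1$. The ratio of the two Wishart densities is
$$D=\det M_{VV}/(m-1)! .$$
With $m-1$ degrees of freedom, the determinant is a product of independent $\chi_i^2$ variables, $1\le i\le m-1$. So $D$ has mean $1$ and second moment $\prod_{i}(i+2)/i=m(m+1)/2$.

A left rotation invariant law on matrices is determined by the law of the Gram matrix. Hence, given $(v,h)$, the law of $A_T$ is that of (4) weighted by $D$. Finally, by (1), conditioning on $E_{\sigma,T}$ reweights $A_T$ only through $(v,h)$. It also confines the other columns independently to the slab, as in (4). ∎

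### B. Proof of Proposition 2

*The exponent.* Let $\zeta=(|x_j|)_{j\in T\setminus S}$, and write $\zeta=t\sqrt k\,\xi\,\omega$ with $\omega$ in the probability simplex. Consider the reference law under which the following four variables are independent:

- $h$ is the $d$-th largest of $N$ independent half-normal variables;
- $t$ is uniform on $[0,1]$;
- $\xi^2$ is $\chi^2_{d+1}$;
- $\omega$ is uniform on the simplex.

Changing variables in (6) shows that $p$ is the reference expectation of
$$\Omega=\frac{(k/2)^{d/2}}{\Gamma(d/2+1)}\,(d+kt^2)\,h\Big(\frac{t\varphi(h)}{Q(h)}\Big)^{d-1}e^{-kt^2h^2/2-\|\zeta\|^2/2}.$$
Under $\Pr_\sigma$ these variables have density $\Omega/p$ relative to the reference law.

Using $\varphi(h)/Q(h)\le2\max(h,1)$ and a gamma integral, we get $\int_0^1\Omega\,dt\le2^d$ for all $h$, once $n$ is large. The number of half-normals above $\sqrt{2L(1\pm\epsilon)}$ is binomial with mean $d\,e^{\mp\epsilon L+o(L)}$. So the event $|h^2/(2L)-1|>\epsilon$ contributes less than $e^{-Cm}$ to $p$, for every $C$.

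When $h^2\sim2L$, Stirling's formula gives, uniformly in the other variables,
$$\log\Omega=\frac{d-1}2\Big(\log\frac{t^2}a+1-\frac{t^2}a\Big)-\frac{\|\zeta\|^2}2+o(m).$$
Since $a>1$, the bracket is strictly increasing on $(0,1]$. It equals $-2\Lambda$ at $t=1$. Also $\|\zeta\|^2\le k\xi^2\|\omega\|^2$, which has reference mean $2k=o(m)$. Therefore $p=e^{-m\Lambda+o(m)}$.

The same estimates show that $t\le1-\epsilon$ and $\|\zeta\|^2\ge\epsilon m$ are negligible under $\Pr_\sigma$. So is any event of exponentially small reference probability. With $\mu=\sqrt{m/k}$, we obtain in $\Pr_\sigma$-probability
$$t\to1,\qquad \xi^2\sim m,\qquad s\sim m/\mu,\qquad 2NQ(h)\sim d,\qquad h^2\sim2L.\tag{15}$$

*Entries in $S$.* The conditioning does not affect $x_S-\xi\sigma/\sqrt k$. Hence $\|x\|^2\sim m$ and $\|v-\sigma/\sqrt k\|\to0$. Moreover
$$\sqrt k\,\sigma_iv_i=(1+o(1))\big(\xi/\sqrt m+(X_i-\bar X)/\mu\big),$$
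where the $X_i$, $i\in S$, are IID standard normals with average $\bar X$. Since $\sqrt{2\log k}/\mu\to\sqrt{r/a}$, the claims for $S$ follow.

*Entries outside $S$.* We use Efron's theorem [23]: for independent variables with log-concave densities, the conditional probability of an increasing event given their sum is nondecreasing in the sum.

Given $s$, the vector $\zeta$ consists of IID half-normals conditioned to sum to $s$. This conditional law is unchanged if we start from the density proportional to $e^{-\theta\alpha-\alpha^2/2}$ on $\alpha>0$. For $\theta=(1-\epsilon)\mu$, the sum of $d$ such variables whp exceeds $s$. For $\theta=(1+\epsilon)\mu$, it whp falls below $s$. So the probability of any increasing event for $\zeta$ lies, up to $o(1)$, between its probabilities under these two product laws.

Under these laws, an entry exceeds $\alpha\mu$ with probability $\exp(-\theta\alpha\mu-\alpha^2\mu^2/2+O(1))$ for fixed $\alpha>0$. Since $\log d/\mu^2\to r/(2a)$, letting $\epsilon\to0$ gives
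$$\max_j\zeta_j/\mu\to\sqrt{1+r/a}-1.$$
An entry is below $2/L$ with probability $O(\mu/L)=o(1)$. This proves the remaining claims on $v$.

*The ratio.* The density $\kappa_d(s)$ is proportional to $s^{d-1}\mathbb E\,e^{-s^2\|\omega\|^2/2}$, and $\mathbb E\|\omega\|^2=2/(d+1)$. The exponential weight can only lower the mean of $\|\omega\|^2$, so
$$\frac{d-1}s-\frac{2s}{d+1}\le(\log\kappa_d)'(s)\le\frac{d-1}s .$$
For $s=o(d)$ it follows that
$$\frac{\kappa_{d+1}(s)}{\kappa_d(s)}=\int_0^s2\varphi(\alpha)(1-\alpha/s)^{d(1+o(1))}d\alpha\sim\frac{2\varphi(0)s}d .$$
The region (15) carries all but $o(1)$ of the integral (6), both for $m$ and for $m+1$. On this region, the ratio of the two integrands, including the binomial coefficients, is asymptotic to
$$\frac{2N\varphi(h)}{d}\cdot\frac sd\sim\frac h\mu\to a^{-1/2}.\qquad∎$$

## References

[1] F. Lim and V. M. Stojanovic, "On U-statistics and compressed sensing II: Non-asymptotic worst-case analysis," arXiv:1210.8117.

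[2] J. D. Blanchard, C. Cartis and J. Tanner, "Compressed sensing: How sharp is the restricted isometry property?" *SIAM Review*, 2011.

[3] B. Bah and J. Tanner, "Improved bounds on restricted isometry constants for Gaussian matrices," *SIAM J. Matrix Anal. Appl.*, 2010.

[4] D. L. Donoho, "High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension," *Discrete Comput. Geom.*, 2006.

[5] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[6] F. Affentranger and R. Schneider, "Random projections of regular simplices," *Discrete Comput. Geom.*, 1992.

[7] A. M. Vershik and P. V. Sporyshev, "Asymptotic behavior of the number of faces of random polyhedra and the neighborliness problem," *Selecta Math. Soviet.*, 1992.

[8] M. Stojnic, "Lifting $\ell_1$-optimization strong and sectional thresholds," arXiv preprint, 2013.

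[9] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[10] L. Goldstein, I. Nourdin and G. Peccati, "Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula," *Ann. Appl. Probab.*, 2017.

[11] T. T. Cai, T. Jiang and X. Li, "Asymptotic analysis for extreme eigenvalues of principal minors of random matrices," *Ann. Appl. Probab.*, 2021.

[12] Z. Dong, T. Jiang, T. Pham and J. Yao, "Extreme principal minors of Wishart and deformed GOE matrices," arXiv:2608.13154.

[13] R. Feng, G. Tian, D. Wei and D. Yao, "Principal minors of Gaussian orthogonal ensemble," arXiv:2205.05732.

[14] A. D. Barbour, L. Holst and S. Janson, *Poisson Approximation*. Oxford, 1992.

[15] R. Arratia, L. Goldstein and L. Gordon, "Two moments suffice for Poisson approximations: The Chen–Stein method," *Ann. Probab.*, 1989.

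[16] D. Hug, G. O. Munsonius and M. Reitzner, "Asymptotic mean values of Gaussian polytopes," *Beiträge Algebra Geom.*, 2004.

[17] Z. Kabluchko and D. Zaporozhets, "Absorption probabilities for Gaussian polytopes and regular spherical simplices," arXiv:1704.04968.

[18] W. Perkins and C. Xu, "Frozen 1-RSB structure of the symmetric Ising perceptron," *STOC*, 2021.

[19] E. Abbe, S. Li and A. Sly, "Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron," *FOCS*, 2021.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge, 2018.

[21] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[22] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[23] B. Efron, "Increasing properties of Pólya frequency functions," *Ann. Math. Statist.*, 1965.
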